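# Speculative Search Speed-of-Light: The Asymptotic Speed–Quality Frontier on I.I.D. Token Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier that scores $P$ prefixes in parallel can be used to generate faster, as in speculative decoding, or to generate better, as in beam search and sharpened sampling. We determine how these two uses trade off near the optimal quality. Our model has bounded i.i.d. scores whose branching random walk has a freezing temperature, and a drafter that is free but imperfect. We let $P\to\infty$, with output length $N\gg\log^3P$.

Below the freezing temperature, a range that includes plain score maximization, write the allowed quality gap per token as $c\sigma^2/(2\theta\log^2P)$, where $\sigma$ and $\theta$ are constants of the walk. For $c>\pi^2$, the best randomized adaptive algorithm produces $(1+o(1))\log P/(hJ(c))$ tokens per call. Here $h$ is a divergence measuring the drafter's error, and $J$ is a universal function given by a Coulomb eigenvalue problem. For $c<\pi^2$, the speed collapses to $P^{1-\pi/\sqrt c+o(1)}$ for every fixed imperfect drafter. The transition is discontinuous: as $c\downarrow\pi^2$, about 41% of the top speed $\log P/h$ remains attainable, while algorithms that advance all hypotheses by a common fixed stride retain none of it. Above the freezing temperature, top speed is attainable for every $c>0$.

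## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) lets a cheap **drafter** propose continuations, which an expensive **verifier** scores in one parallel call. Pankratov and Alistarh (2025) asked how many tokens such a call can yield. They modeled the token tree as a branching random walk (BRW), and showed that optimal deterministic drafting with capacity $P$ yields about $\log P/\mu$ tokens, where $\mu$ is the target's expected entropy.

Parallel capacity also buys quality. Beam search, reward-guided search and sequence-level sharpening spend it on competing hypotheses. Recent systems combine speculation with search (Cemri et al., 2025; Zhong et al., 2026), and the two then compete for resources (Jeong et al., 2026). A limit on what a parallel verifier can do should account for both. Given $P$ and a required quality, how few calls suffice?

There is a natural guess. By the Brunet–Derrida law, beam search of width $P$ falls short of the optimal score by about $\pi^2\sigma^2/(2\theta\log^2P)$ per token. If we tolerate a gap with $c$ in place of $\pi^2$, width $P^{\pi/\sqrt c}$ is enough. Each hypothesis then gets a draft tree of size $P^{1-\pi/\sqrt c}$, which gives a fraction $1-\pi/\sqrt c$ of the top speed. In particular, full beam-search quality would leave nothing for speculation. We show that this guess is wrong, and find the correct answer.

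**Contributions.** We assume bounded i.i.d. scores, the existence of a freezing temperature, and a fixed imperfect drafter of negligible cost (Assumptions 1–3). Quality is the expected score per token, plus an entropy bonus at positive temperature. Algorithms may randomize, keep rejected branches, backtrack, and look arbitrarily far ahead with the drafter. Limits are taken as $P\to\infty$ with $N/\log^3P\to\infty$.

Our main result (Theorem 3) holds below the freezing temperature. At gap $c\sigma^2/(2\theta\log^2P)$, the optimal number of tokens per call is

$$
X^*=\begin{cases}(1+o(1))\,\dfrac{\log P}{h\,J(c)}, & c>\pi^2,\\[2mm] P^{\,1-\pi/\sqrt c+o(1)}, & 0<c<\pi^2,\end{cases}
$$

where

$$
J(c)=\min\left\{\int_0^1\frac{f(z)^2}{1-z}\,dz\ :\ f\in H_0^1(0,1),\ \int_0^1f^2=1,\ \int_0^1f'^2\le c\right\}.\tag{1}
$$

This has three consequences.

1. At a quality arbitrarily close to that of full-width beam search, a fraction $1/J(\pi^2)=0.410\ldots$ of the top speed remains available.
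2. The drafter enters only through $h$. A better imperfect drafter increases the speed, but does not move the threshold $\pi^2$.
3. The natural guess is an upper bound for algorithms with a common fixed stride (Theorem 4). They are strictly suboptimal for every $c>\pi^2$, by a factor that diverges at the threshold.

Theorem 5 shows that $\log P/h$ is the top speed whenever the gap vanishes, and that above the freezing temperature it is attained for every $c>0$.

The optimal algorithm lets hypotheses advance at different rates. A hypothesis of weight about $e^{-y}$ moves about $(\log P-y)/h$ tokens per call, so hypotheses of different lengths compete. The eventual winner is seldom at the bottom of the beam, and therefore usually moves quickly.

The main difficulty is the converse, since an arbitrary algorithm has no beam and no weights. We define a potential on the token tree by a backward recursion, which measures how exceptional the future of a node is. We then show that, along nearly all of the output, this potential and the progress of a call share one budget of $\log P$ nats.

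## 2 Related Work

**Speculative Decoding and Search.** Drafters have been used to accelerate reward-guided generation (Liao et al., 2025; Geuter et al., 2025), block-wise search (Cemri et al., 2025) and tree-of-thought reasoning (Zhong et al., 2026). Karan and Du (2025) advocate sampling from a power of the sequence distribution, which is a positive-temperature case of our objective.

**Theoretical Analysis of Speculative Decoding.** Kobus and Gündüz (2025) obtain logarithmic speedup bounds from channel simulation and Tunstall coding. Pankratov and Alistarh (2025) introduce the BRW model and the timing model that we extend. Pan (2026) proves cross-entropy rates for dependent text. In an i.i.d. model, Pan also bounds lossless verification by $\log P$ divided by the target-to-drafter KL divergence. Theorem 5(a) is the analogue of that bound in our setting. These works study the reproduction of an autoregressive distribution, which requires no search.

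**Branching Random Walks.** The freezing transition is due to Derrida and Spohn (1988). The $\log^{-2}P$ loss of beam search was predicted by Brunet and Derrida (1997), and proved by Bérard and Gouéré (2010) for binary branching with independent steps. Legrand and Maillard (2024) treat time-inhomogeneous versions.

Aldous (1992) and Pemantle (2009) study sequential search. For subcritical Bernoulli scores, Pemantle shows that a gap $\varepsilon$ costs $\exp(\Omega(\varepsilon^{-1/2}))$ queries per level. Gantert et al. (2011) find the sharp asymptotics of the related survival probability. Ho and Maillard (2022) show that Gibbs sampling is easy above the freezing temperature and hard below it. These complexity results count single queries and have no drafter. Theorem 3(b) is a sharp counterpart with a drafter. We know of no earlier version of the parallel frontier in Theorem 3(a).

We use standard spine methods (Shi, 2015). Our potential is a state-dependent variant of the max-type recursions surveyed by Aldous and Bandyopadhyay (2005). Weighting particles by an exponential times a ground state follows work on absorbed branching processes, such as Berestycki et al. (2013).

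## 3 Model

Let $\mathcal V$ be a vocabulary of size $d\ge2$. The token tree $\mathcal U$ consists of all finite strings over $\mathcal V$. We write $|u|$ for the depth of a node and $ux$ for its children.

**Definition 1 (Scored Token Tree).** Each node $u$ carries a *mark* $(Z_u,r_u)$. The vector $r_u\in\mathbb R^{\mathcal V}$ holds the scores of the next tokens. The *signal* $Z_u$, valued in a standard Borel space, is the drafter's information. The score $S(u)$ is the sum of the token scores on the path to $u$. The collection of all marks is denoted by $\omega$.

A score can be a log-probability, a process reward, or a combination of the two.

**Assumption 1 (I.i.d. Marks).** The marks are i.i.d. across nodes, and the scores are bounded. The drafter is imperfect: $r_u$ is not almost surely a function of $Z_u$.

Scores of siblings may be dependent. A constant signal models the absence of a drafter.

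### 3.1 Timing Model

**Assumption 2 (Timing).** All signals and all computation are free. Verifier calls are sequential and take unit time. A call *verifies* at most $P$ new nodes and reveals $r_u$ for each of them. The set of all verified nodes must be prefix-closed after each call.

An algorithm chooses its calls adaptively and may use independent randomness. After $R$ calls, it outputs a node $U$ of depth $N$ whose strict ancestors are all verified. Its *speed* is $N/\mathbb E[R]$.

**Definition 2 (Quality).** At temperature $\tau\ge0$, the quality of an algorithm is
$$
\mathcal Q=\frac1N\Big(\mathbb E[S(U)]+\tau H(U\mid\omega)\Big),
$$
where $H$ is Shannon entropy.

At $\tau=0$, the task is to maximize the score. At $\tau>0$, the best output law is the Gibbs law, proportional to $e^{S(u)/\tau}$. Any other law loses $\tau$ times its expected per-token KL divergence to the Gibbs law. With $r=\log p$, temperature $1$ is ordinary sampling from $p$, and temperature $1/\alpha$ is sampling from the sequence-level power $p^\alpha$.

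Write $L=\log P$. Throughout, $\tau$ and the law of the marks are fixed, $P\to\infty$, and $N/L^3\to\infty$. Implicit constants may depend on any parameter that has been fixed, and inequalities are asserted for large $P$.

### 3.2 Branching Random Walks for $\mathcal U$

Let $\psi(\theta)=\log\mathbb E\sum_xe^{\theta r_u(x)}$.

**Assumption 3 (Freezing).** The equation $\theta\psi'(\theta)=\psi(\theta)$ has a root $\theta_*>0$.

This holds, for example, if the scores have no atoms. The *freezing temperature* is $\tau_*=1/\theta_*$. Set
$$
\theta=\min(1/\tau,\theta_*),\qquad t=\theta\tau\in[0,1],\qquad v^*=\psi(\theta)/\theta,
$$
with $1/0=\infty$. The constant $v^*$ is the classical limiting free energy, that is, the optimal quality as $N\to\infty$. We call $v^*-\mathcal Q$ the *gap*. Let $X^*(\varepsilon)$ be the supremum of the speed over algorithms with gap at most $\varepsilon$.

Give each edge a cost and a draft cost,
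$$
\xi_u(x)=\psi(\theta)-\theta r_u(x),\qquad \eta_u(x)=-\log\mathbb E\big[e^{-\xi_u(x)}\mid Z_u\big].
$$
Both are bounded, and $\mathbb E\sum_xe^{-\xi_u(x)}=\mathbb E\sum_xe^{-\eta_u(x)}=1$. Let $V(u)$ and $K(u)$ be the sums of $\xi$ and of $\eta$ along the path to $u$, and let $G=K-V$. The *loss* of an algorithm is
$$
\Lambda=\mathbb E[V(U)]-tH(U\mid\omega)=\theta N(v^*-\mathcal Q).
$$

**The spine.** Define a probability law on trees with a distinguished path by
$$
\hat{\mathbb E}[F]=\mathbb E\sum_{|u|=N}e^{-V(u)}F(\omega,u).
$$
We also use this definition at other depths. The weight factorizes over edges, so the (mark, token) pairs along the path are i.i.d. under $\hat{\mathbb E}$. The subtrees hanging off the path have their original law, and are independent of these pairs and of each other. For one step of the path, put
$$
\mu=\hat{\mathbb E}[\xi],\qquad \sigma^2=\hat{\mathbb E}[(\xi-\mu)^2],\qquad h=\hat{\mathbb E}[\eta-\xi],\qquad \kappa=\frac{\sigma^2}{2L^2}.
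$$

Assumption 1 gives $\sigma>0$. It also gives $h>0$, by the strict conditional Jensen inequality for $z\log z$. Since $\mu=\psi(\theta)-\theta\psi'(\theta)$, there are two phases:

- If $\tau<\tau_*$, then $\mu=0$ and $t<1$.
- If $\tau>\tau_*$, then $\mu>0$ and $t=1$.

Ordinary sampling lies in the second phase. There $\mu$ is the expected entropy, and $h=\mathbb E\,\mathrm{KL}(p\|q)$ for $q=\mathbb E[p\mid Z]$.

**Lemma 1.** For every algorithm and every bounded function $F(\omega,u)$,
$$
\mathbb E[F(\omega,U)]+H(U\mid\omega)\le\mathbb E[V(U)]+\log\hat{\mathbb E}[e^F].
$$
In particular, $H(U\mid\omega)\le\mathbb E[V(U)]$ and $\Lambda\ge(1-t)\mathbb E[V(U)]\ge0$.

*Proof.* Let $\nu$ be the law of $U$ given $\omega$. Gibbs' inequality gives $\sum_u\nu(u)(F-V-\log\nu)(u)\le\log\sum_ue^{(F-V)(u)}$. Average over $\omega$ and apply Jensen's inequality. For the last statement, take $F=0$. ∎

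**Lemma 2.** For $s\ge0$, let $W$ be the sum of $e^{-V(v)}$ over the depth-$k$ nodes $v$ along whose path $V\ge-s$. Then $\mathbb E[W^2]=O((k+1)e^s)$.

*Proof.* Group pairs of nodes by their last common ancestor $u$. The edge costs are bounded, and the sum of relative weights below any child has mean one. Hence the pairs with $|u|=j$ contribute at most a constant times $\mathbb E\sum_{|u|=j}e^{-2V(u)}\mathbf 1\{V(u)\ge-s\}\le e^s$. Sum over $0\le j\le k$. ∎

**The eigenvalue problem.** For $f\in H_0^1(0,1)$ with $\int f^2=1$, write $A(f)=\int f'^2$ and $B(f)=\int f^2/(1-z)$. For $\gamma\ge0$, let
$$
\mathcal E(\gamma)=\min_f\{A(f)+\gamma B(f)\}.
$$
The following facts are proved in Appendix A.

**Claim 1.**

(i) There is a unique nonnegative minimizer $f_\gamma$. On $(0,1)$ it is smooth, positive, and solves $-f''+\gamma f/(1-z)=\mathcal E(\gamma)f$. It is $C^1$ on $[0,1]$, with nonzero derivative at both endpoints.

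(ii) The values $A_\gamma=A(f_\gamma)$ and $B_\gamma=B(f_\gamma)$ are continuous in $\gamma$. We have $A_0=\mathcal E(0)=\pi^2$, and $A_\gamma\to\infty$ as $\gamma\to\infty$. For $\gamma>0$, $\mathcal E'(\gamma)=B_\gamma=J(A_\gamma)$.

(iii) As $c\to\infty$, $J(c)\to1$. As $c\downarrow\pi^2$, $J(c)\to J(\pi^2)=\int_0^{2\pi}\frac{1-\cos s}{s}\,ds=2.437\ldots$

### 3.3 The Bound for Arbitrary Algorithms

In Sections 3.3–3.6 we assume $\tau<\tau_*$.

**The potential.** Fix $\delta\in(0,1/10)$ and a smooth function $\phi:\mathbb R\to(0,\infty)$ that equals $1$ outside a compact set. Define
$$
b(y)=-\kappa\left(\frac{\phi''(y/L)}{\phi(y/L)}+\delta\right),\qquad \bar b=\sup|b|=O(L^{-2}).
$$
Set $Y(u)=0$ at depth $N$. For $|u|<N$, set
$$
y_u(x)=Y(ux)+b(Y(ux))-\xi_u(x),\qquad Y(u)=t\log\Big(1+\sum_xe^{y_u(x)/t}\Big).
$$
When $t=0$, read this as $Y(u)=\max(0,\max_xy_u(x))$. The potential $Y(u)$ is nonnegative. It depends on the marks in the subtree of $u$, and not on any algorithm.

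Given an algorithm, let $u_0,\dots,u_N=U$ be its output path, with $u_i=u_{i-1}x_i$. Write $Y_i,V_i,G_i$ for the values at $u_i$. The *slack* $D_i=Y_{i-1}-y_{u_{i-1}}(x_i)$ is nonnegative. For $l\le i$, telescoping gives
$$
\sum_{m=l+1}^iD_m=Y_l-Y_i+V_i-V_l-\sum_{m=l+1}^ib(Y_m).\tag{2}
$$

**Lemma 3.** Uniformly in $u$, $\mathbb E[e^{Y(u)}]=O(L^2)$. Moreover, every algorithm satisfies
$$
\Lambda\ge\mathbb E\sum_{i=1}^Nb(Y_i)-O(\log L).
$$

*Proof.* Let $\Phi(y)=e^y\phi(y/L)$. We first show that
$$
\Phi(Y(u))\le\Phi(0)+\sum_x\Phi(y_u(x)).\tag{3}
$$
This is immediate for $t=0$. For $0<t<1$, the function $e^{-y/t}\Phi(y)$ is decreasing when $L$ is large. Hence $e^{(y-Y(u))/t}\Phi(Y(u))\le\Phi(y)$ for all $y\le Y(u)$. Summing over $y=0$ and the values $y_u(x)$ gives (3).

For fixed $y$, Taylor's formula and $\mu=0$ give
$$
\begin{aligned}
\mathbb E\sum_x\Phi\big(y+b(y)-\xi_u(x)\big)&=e^{y+b(y)}\,\hat{\mathbb E}\,\phi\Big(\frac{y+b(y)-\xi}{L}\Big)\\
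&=\Phi(y)\big(1-\kappa\delta+O(L^{-3})\big),
\end{aligned}
$$
uniformly in $y$. Let $m_n$ be the mean of $\Phi(Y(u))$ at depth $n$. Since $Y(ux)$ is independent of $\xi_u$, (3) yields $m_n\le\Phi(0)+(1-\kappa\delta/2)m_{n+1}$. Thus $m_n\le2\Phi(0)/(\kappa\delta)$. As $\phi$ is bounded away from zero, the first claim follows, and so $\mathbb E[Y_0]=O(\log L)$.

For $t>0$, the definition of $Y$ shows that the numbers $\exp(-\sum_iD_i/t)$ sum to at most one over all paths of length $N$. Gibbs' inequality then gives $tH(U\mid\omega)\le\mathbb E\sum_iD_i$, which also holds for $t=0$. Combine this with (2) for $l=0$ and $i=N$. ∎

**The budget of one call.** An index $i\in\{1,\dots,N\}$ *belongs* to the call that verifies $u_{i-1}$. The next lemma says that a call can make a long advance only where the potential is low.

**Lemma 4.** Suppose that an algorithm has $\Lambda=O(\kappa N)$ and verifies at most $NP$ nodes in expectation. Its individual calls may have any size. Then there is a random set of *good* indices such that:

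(a) the expected number of indices that are not good is $o(N)$;

(b) if $n$ good indices belong to one call, then each such index $i$ satisfies $hn+Y_i\le(1+5\delta)L$.

*Proof.* Let $n_0=\lceil2L/h\rceil$, and let
$$
M(u)=\mathbb E\big[e^{Y(u)}\mid\text{all signals}\big].
$$
This quantity accounts for the drafter's unlimited lookahead. Call a node $u$ of depth at most $N$ *lucky* if it has a strict ancestor $v$ within distance $n_0$, verified in the same call as the parent of $u$, such that
$$
e^{G(u)-G(v)+Y(u)}>P^{1+\delta}M(u).
$$
An index $i>n_0$ is good if the following four conditions hold.

1. The node $u_i$ is not lucky.
2. For all $l\in[i-n_0,i]$, we have $G_i-G_l\ge h(i-l)-\delta L$ and $V_i-V_l\ge-\delta L$.
3. $D_{i-n_0+1}+\dots+D_i\le1$.
4. $M(u_i)\le P^\delta$.

We count the failures of each condition. By Lemma 1, $\mathbb E[V(U)]=O(N/L^2)$.

*Condition 1.* Condition on all signals, the algorithm's randomness, and the scores revealed before a given call. This determines the call. The unrevealed score vectors remain independent, each with its conditional law given its own signal.

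If $v$ is verified in this call, prefix-closure implies that no score in its subtree was revealed earlier. Each factor $e^{\eta-\xi}$ on the path from $v$ to $u$ therefore has conditional mean one, and these factors are conditionally independent of $Y(u)$. So $e^{G(u)-G(v)+Y(u)}$ has conditional mean $M(u)$. Each verified node, as the parent of $u$, gives at most $dn_0$ pairs $(v,u)$. By Markov's inequality, the expected total number of lucky nodes is at most $dn_0NP^{-\delta}=o(N)$.

*Condition 2.* Under the spine law, this condition fails at a given index with probability $P^{-\Omega(1)}$, by Hoeffding's inequality. Within one residue class modulo $n_0$, the failures are independent. Apply Lemma 1 with $F$ equal to the number of failures in a class, and sum over the classes. The expected number of failures is at most $n_0\mathbb E[V(U)]+NP^{-\Omega(1)}=o(N)$.

*Condition 3.* By (2), $\mathbb E\sum_iD_i=O(N/L^2)$. The number of failures is at most $n_0\sum_iD_i$, whose mean is $o(N)$.

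*Condition 4.* Since $t<1$, we have $e^{Y(u)}\le1+\sum_xe^{y_u(x)}$. Taking conditional expectations,
$$
M(u)\le e^{\bar b}\Big(1+\sum_xe^{-\eta_u(x)}M(ux)\Big).
$$
Along any path, this gives $M(u_{l-1})\le T_l\max(M(u_l),P^{\delta/2})$, where
$$
T_l=e^{\bar b}\Big[e^{-\eta_{u_{l-1}}(x_l)}+P^{-\delta/2}\Big(1+\sum_{x\ne x_l}e^{-\eta_{u_{l-1}}(x)}M(u_{l-1}x)\Big)\Big].
$$
Under the spine law the $T_l$ are independent, and the inner parenthesis has mean $O(L^2)$ by Lemma 3. Since $\hat{\mathbb E}[\eta]=h>0$, some $s\in(0,1)$ has $\hat{\mathbb E}[e^{-s\eta}]<1$. Subadditivity and concavity of $z^s$ then give a constant $\zeta>0$ with $\hat{\mathbb E}[T_l^s]\le e^{-2\zeta}$ for all $l$.

Suppose $M(u_i)>P^\delta$. Let $j>i$ be the first index with $M(u_j)\le P^{\delta/2}$, which exists because $M(u_N)=1$. Then $T_{i+1}\cdots T_j>P^{\delta/2}$. Working greedily from the left, we cover all failures by disjoint intervals $[i,j)$ of this kind. If $n_4$ is the number of failures, it follows that
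$$
e^{\zeta n_4}\le\sum_{\mathcal I}\ \prod_{[i,j)\in\mathcal I}e^{\zeta(j-i)}P^{-s\delta/2}(T_{i+1}\cdots T_j)^s,
$$
where $\mathcal I$ ranges over all families of disjoint integer intervals in $[0,N)$. A family assigns to each possible left endpoint either nothing or a length. Therefore
$$
\hat{\mathbb E}[e^{\zeta n_4}]\le\Big(1+P^{-s\delta/2}\sum_{m\ge1}e^{-\zeta m}\Big)^N=e^{o(N)}.
$$
Lemma 1 gives $\mathbb E[n_4]=o(N)$. This proves (a).

For (b), let $i_0$ and $i$ be the first and last good indices of a call, and put $l=\max(i_0-1,i-n_0)$. By prefix-closure, $u_l$ is verified in the same call. Conditions 1, 2 and 4 at $i$ give
$$
h(i-l)+Y_i\le(1+3\delta)L.
$$
This forces $i-l<n_0$, so $l=i_0-1$ and $n\le i-l$. For any $m\in[i_0,i]$, identity (2) and Conditions 2 and 3 give
$$
Y_m\le Y_i+1+\delta L+n_0\bar b\le Y_i+2\delta L.
$$
Combining the two displays proves (b). ∎

**Theorem 1 (Bound on Speculative Search).** Let Assumptions 1–3 hold, except that individual calls may have any size. Let $\tau<\tau_*$, and fix $\gamma\ge0$ and $C>0$. Uniformly over algorithms that have $\Lambda\le C\kappa N$ and verify at most $NP$ nodes in expectation,
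$$
\frac{\Lambda}{\kappa N}+\gamma\,\frac{L\,\mathbb E[R]}{hN}\ \ge\ \mathcal E(\gamma)-o(1).
$$

*Proof.* Choose $\phi$ equal to $f_\gamma\big(\frac{z+\delta}{1+7\delta}\big)$ on $[0,1+5\delta]$. By Claim 1(i), for $0\le z<1+5\delta$,
$$
\frac{b(zL)}{\kappa}\ge\frac{\mathcal E(\gamma)}{(1+7\delta)^2}-\delta-\frac{\gamma}{1+5\delta-z}.
$$
By Lemma 4(b), this applies at $z=Y_i/L$ for every good index $i$. If a call has $n\ge1$ good indices, the sum of $1/(1+5\delta-Y_i/L)$ over them is at most $n\cdot L/(hn)=L/h$. At all other indices, $b/\kappa=O(1)$. Lemmas 3 and 4(a) now give
$$
\frac{\Lambda}{\kappa N}\ge\frac{\mathcal E(\gamma)}{(1+7\delta)^2}-\delta-\gamma\frac{L\,\mathbb E[R]}{hN}-o(1).
$$
Let $\delta\to0$. ∎

### 3.4 The Matching Algorithm

We now construct *staggered beam search*, a deterministic algorithm that matches Theorem 1.

**Weights and strides.** Fix $\gamma>0$ and $\delta\in(0,1)$. Put
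$$
f=f_\gamma,\qquad E_1=(1+\delta)(\mathcal E(\gamma)+\delta),\qquad \chi(z)=E_1-\frac{(1+\delta)\gamma}{1-z}.
$$
The equation for $f$ gives
$$
(f^{1+\delta})''+\chi f^{1+\delta}=\delta(1+\delta)\big(f^{1+\delta}+f^{\delta-1}f'^2\big).
$$
By Claim 1(i), the right side is positive on $(0,1)$ and tends to infinity at both ends. It is therefore at least $2c_0$ for some $c_0>0$. Let $\varphi=f^{1+\delta}-c_1$, where $0<c_1<\min(c_0/E_1,\max f^{1+\delta})$. Since $\chi\le E_1$, for some $a>0$ we have
$$
\varphi''+\chi\varphi\ge c_0\ \text{ on }(0,1),\qquad \emptyset\ne\{\varphi>0\}\subset[3a,1-3a].\tag{4}
$$

A *particle* is a node together with a position $y\in(0,L)$ satisfying $\varphi(y/L)\ge L^{-2}$. Its weight and stride are
$$
w(y)=e^{-y}\varphi(y/L),\qquad k=\lfloor(1-\delta)(L-y)/h\rfloor=\Theta(L).
$$
We charge $\lambda=(1-\delta^2)\gamma\kappa L/h$ for each call and credit $\kappa E_1$ for each token. The net credit for one stride is
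$$
\beta=\kappa E_1k-\lambda=\kappa k\,\chi(y/L)+O(L^{-2}).\tag{5}
$$

**Expanding one particle.** Measure depth, $V$ and $K$ from the particle. A descendant is *plausible* if every node $v$ on its path, itself included, has $K(v)\le h|v|+L^{2/3}$. The particle's *draft* consists of the plausible nodes of depth less than $k$. It is determined by the signals.

After the draft is verified, consider the plausible nodes $v$ of depth $k$ along whose path $|V|\le L^{2/3}$. Give each the position $y'=y+V(v)-\beta$. Those with $\varphi(y'/L)\ge L^{-2}$ are the particle's *offspring*.

**Lemma 5.** Suppose that no mark in a particle's subtree has been inspected. Then its draft has expected size at most $P^{1-2a\delta}w(y)$. The total weight of its offspring has mean at least $(1+c_2/L)w(y)$ and variance at most $P^{-2a}w(y)$, where $c_2>0$ does not depend on $y$.

*Proof.* We use $e^{-y}\le L^2w(y)$ and $3aL\le y\le(1-3a)L$ throughout.

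The sum of $e^{-K}$ over any one depth has mean one. The expected draft size is thus at most $ke^{hk+L^{2/3}}$. Since $hk\le L-y-3a\delta L$, the first claim follows.

Let $z=y/L$. Under the spine law, let $\Gamma$ be the event that a path of length $k$ is plausible and keeps $|V|\le L^{2/3}$. By Hoeffding's inequality, $\Gamma$ fails with probability $e^{-\Omega(L^{1/3})}$. Because $\varphi\,\mathbf 1\{\varphi\ge L^{-2}\}\ge\varphi-L^{-2}$, the mean offspring weight is at least
$$
e^{-y+\beta}\Big(\hat{\mathbb E}\Big[\varphi\Big(z+\frac{V_k-\beta}{L}\Big);\Gamma\Big]-L^{-2}\Big).
$$
On $\Gamma$, the argument of $\varphi$ lies in $[2a,1-2a]$, where $\varphi$ is smooth. The variable $V_k$ has mean zero, variance $k\sigma^2$, and third absolute moment $O(L^{3/2})$. Also $\beta=O(1/L)$. By Taylor's formula and (5), the display equals
$$
e^{-y}\Big(\varphi(z)+\kappa k\,(\varphi''+\chi\varphi)(z)+O(L^{-3/2})\Big).
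$$
The bound on the mean follows from (4) and $\kappa k=\Theta(1/L)$.

Finally, Lemma 2 bounds the second moment by $O(e^{-2y}Le^{L^{2/3}})$, which is at most $P^{-2a}w(y)$. ∎

**The algorithm.** Fix $z_0$ with $\varphi(z_0)>0$, and let $y_0=z_0L$. The algorithm runs in epochs. The first one starts at the root.

1. *Start.* From the starting node, take the shallowest complete tree with at least $\lceil1/w(y_0)\rceil$ leaves. Verify its $O(P^{1-3a})$ internal nodes in one call. Make $\lceil1/w(y_0)\rceil$ of its leaves into particles at position $y_0$. Their total weight lies in $[1,2]$.
2. *Step.* Form the drafts of all particles. If they have at most $P$ nodes in total, verify them in one call. The step *fails* if they do not fit, or if the total offspring weight is below $1$. Otherwise, replace the particles by their offspring, delete particles in a fixed order until the total weight lies in $[1,2]$, and repeat.
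3. *Restart.* After a failure, take the first particle that entered the failed step. Verify a fixed path of $\lceil L/h\rceil$ tokens below it, and start a new epoch at the endpoint.

As soon as a particle or a starting node has depth at least $N$, the algorithm outputs its prefix of length $N$.

**Theorem 2.** Under Assumptions 1–3, let $\tau<\tau_*$ and $\gamma>0$. There are deterministic algorithms with
$$
\frac{\Lambda}{\kappa N}+\gamma\,\frac{L\,\mathbb E[R]}{hN}\ \le\ \mathcal E(\gamma)+o(1).
$$

*Proof.* The particles always have disjoint subtrees in which no mark has been inspected. Starting nodes also have uninspected subtrees, since every stride is at most $L/h$. Given the past, Lemma 5 therefore applies to the particles independently.

By Markov's inequality, the drafts fail to fit with probability at most $2P^{-2a\delta}$. By Chebyshev's inequality, the offspring weight is below $1$ with probability $O(L^2P^{-2a})$. A step thus fails with conditional probability at most $P^{-a\delta}$. Each attempted step increases the least depth of the current particles, so there are at most $N$ attempts. The expected number of epochs is at most $1+NP^{-a\delta}$.

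Consider a particle after $n$ successful steps of an epoch. Let $\Delta V$ and $\Delta N$ be the cost and length of the path to it from its initial particle. Summing the position updates gives
$$
\Delta V+\lambda n-\kappa E_1\Delta N=y-y_0\le L.
$$
Starting an epoch, restarting, and truncating the output each involve $O(L)$ tokens and at most one call. Adding over epochs,
$$
V(U)+\lambda R\le\kappa E_1N+O(L)\cdot(\text{number of epochs}).
$$
The last term has mean $o(\kappa N)$, because $N/L^3\to\infty$. Now divide by $\kappa N$, use $0\le\Lambda\le\mathbb E[V(U)]$, and let $\delta\to0$ sufficiently slowly. ∎

### 3.5 The Limit Bounds

**Theorem 3 (Speed–Quality Frontier).** Under Assumptions 1–3, let $0\le\tau<\tau_*$, $P\to\infty$ and $N/\log^3P\to\infty$. Fix $c>0$ and set
$$
\varepsilon=\frac{c\,\sigma^2}{2\theta\log^2P}.
$$

(a) If $c>\pi^2$, then $X^*(\varepsilon)=(1+o(1))\dfrac{\log P}{h\,J(c)}$, with $J$ as in (1).

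(b) If $c<\pi^2$, then $X^*(\varepsilon)=P^{\,1-\pi/\sqrt c+o(1)}$.

*Proof.* For an algorithm, write $\hat A=\Lambda/(\kappa N)$ and $\hat B=L\,\mathbb E[R]/(hN)$. Its gap is at most $\varepsilon$ exactly when $\hat A\le c$, and its speed is $L/(h\hat B)$.

(a) By Claim 1(ii), there is a least $\gamma>0$ with $A_\gamma=c$. For this value, $\mathcal E(\gamma)=c+\gamma J(c)$. An algorithm with speed at least one verifies at most $NP$ nodes in expectation. If it has $\hat A\le c$, Theorem 1 gives $\hat B\ge J(c)-o(1)$. This is the upper bound on speed.

For the other direction, fix $\gamma'\in(0,\gamma)$ and take the algorithms of Theorem 2 for $\gamma'$. Their pairs $(\hat A,\hat B)$ are bounded, so Theorem 1 applies to them with every multiplier. For any limit point $(A,B)$, the line $s\mapsto A+sB$ lies above $\mathcal E$ and touches it at $\gamma'$. Since $\mathcal E$ is differentiable there, $(A,B)=(A_{\gamma'},B_{\gamma'})$. As $A_{\gamma'}<c$, these algorithms eventually have gap at most $\varepsilon$. Letting $\gamma'\uparrow\gamma$ gives $B_{\gamma'}\to J(c)$.

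(b) Fix $\alpha>1$ and let $P'=\lceil P^\alpha\rceil$. Relative to $P'$, the gap $\varepsilon$ has parameter $c\alpha^2+o(1)$.

If $\alpha>\pi/\sqrt c$, part (a) gives an algorithm of capacity $P'$ with gap at most $\varepsilon$ and at most $N$ expected calls. Split each call, in order of depth, into at most $\lceil P'/P\rceil$ calls. The resulting speed is $\Omega(P^{1-\alpha})$.

If $\alpha<\pi/\sqrt c$, suppose an algorithm has gap at most $\varepsilon$ and speed at least $P^{1-\alpha}$. It verifies at most $NP'$ nodes in expectation. Theorem 1, with $P'$ and $\gamma=0$, gives $c\alpha^2\ge\pi^2-o(1)$, which is false for large $P$. Letting $\alpha\to\pi/\sqrt c$ from both sides finishes the proof. ∎

Formula (1) has a direct reading. Think of $f^2$ as the density of the winning hypothesis's rescaled position $z=y/L$. Keeping the path in this profile loses $\kappa\int f'^2$ per token. A token generated at position $z$ uses $h/(L(1-z))$ of a call. The frontier minimizes the second cost subject to a bound on the first.

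### 3.6 The Bound for Lock-Step Drafting

An algorithm is *lock-step* if, for some deterministic stride $k$, its $j$-th call verifies only nodes with depth in $[(j-1)k,jk)$. This includes beam search over drafted blocks of a fixed length, with any drafting and selection rules.

**Theorem 4.** In the setting of Theorem 3(a), every lock-step algorithm with gap at most $\varepsilon$ has speed at most $(1-\pi/\sqrt c+o(1))L/h$. Moreover, $1-\pi/\sqrt c<1/J(c)$.

*Proof.* The speed is at most $k$. Suppose that along a subsequence it is at least $\alpha L/h$, where $1-\pi/\sqrt c<\alpha<1$. Then $hk\ge\alpha L$, and Lemma 4 applies. Choose
$$
\phi(z)=\sin\frac{\pi(z+\delta)}{1-\alpha+8\delta}\qquad\text{on }[0,1-\alpha+6\delta].
$$

The calls split the indices into blocks of length $k$, except possibly the last block. A block has at most $O(L)$ good indices, so the last one can be ignored. A full block with fewer than $(1-\delta)k$ good indices has more than $\delta k$ other indices. By Lemma 4(a), such blocks cover $o(N)$ indices in expectation.

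By Lemma 4(b), the good indices of the remaining blocks have $Y_i\le(1-\alpha+6\delta)L$. Lemma 3 then gives $c\ge\pi^2/(1-\alpha+8\delta)^2-\delta-o(1)$. This is false for small $\delta$.

For the last claim, use in (1) a normalized sine arch supported on $[0,\pi/\sqrt c]$. It has $A(f)=c$ and $B(f)<1/(1-\pi/\sqrt c)$. ∎

### 3.7 The Bounds above the Freezing Temperature

**Theorem 5.** Let Assumptions 1–3 hold, with $P\to\infty$ and $N/L^3\to\infty$.

(a) At any fixed temperature, an algorithm with gap at most $\varepsilon$ satisfies $\mathbb E[R]\log(1+dP)\ge N(h-O(\sqrt\varepsilon))$.

(b) If $\tau>\tau_*$, then for each $\delta\in(0,1/4)$ there are $a>0$ and an algorithm with speed at least $(1-4\delta)L/h$ and gap at most $P^{-a}+O(L/N)$.

In particular, if $\tau>\tau_*$, then $X^*(c\kappa/\theta)=(1+o(1))L/h$ for every $c>0$.

*Proof.* (a) For call $j$, let $\Xi_j$ be the sum of $e^{G(u)-G(v)}$ over the children $u$ of the nodes it verifies. Here $v$ is the shallowest ancestor of $u$ verified in that call. As in Lemma 4, $\Xi_j$ has conditional mean at most $dP$. Since $G(U)\le\sum_{j\le R}\log(1+\Xi_j)$, Jensen's inequality gives $\mathbb E[G(U)]\le\mathbb E[R]\log(1+dP)$.

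Next apply Lemma 1 with $F=s(hN-G)$ for $s>0$. Hoeffding's lemma and $t\le1$ give $s(hN-\mathbb E[G(U)])\le\theta\varepsilon N+O(s^2N)$. Optimize over $s$.

(b) We use weighted particles with unbiased thinning, in the spirit of Fearnhead and Clifford (2003). Let $k=\lfloor(1-3\delta)L/h\rfloor$, and fix $\zeta\in(0,\delta/2]$ with $\zeta L\le\mu k$. A path of length $k$ is *typical* if $V_i\ge\mu i-\zeta L$ for all $i\le k$, and $G_k\le(1-2\delta)L$. Under the spine law, a path is atypical with probability $P^{-\Omega(1)}$.

An epoch starts with $\lceil P^\delta\rceil$ leaves of a complete tree of depth $O(L)$, obtained in one call. They receive equal weights summing to one. In a step, a particle of weight $w$ drafts the path to each descendant $v$ at relative depth $k$, independently, with probability
$$
\rho_v=\min\big(1,P^{1-\delta}we^{-K(v)}\big).
$$
Costs are again measured from the particle. If the path is drafted and typical, $v$ becomes a particle of the next step, with weight
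$$
we^{-V(v)}/\rho_v=\max\big(we^{-V(v)},P^{\delta-1}e^{G(v)}\big).
$$
By induction, all weights are at most $P^{-\delta}$.

Suppose the total weight is $W\le2$. The expected draft size is at most $2kP^{1-\delta}$, and the next total $W'$ has mean $W-O(P^{-\Omega(1)})$. The thinning contributes at most $2P^{-\delta}$ to the variance of $W'$. By Lemma 2, the marks contribute $O(LP^{\zeta-\delta})$. Hence there is $a\in(0,1/4)$ such that, with probability at least $1-P^{-4a}$, the draft fits and $|W'-W|\le P^{-4a}$.

An epoch has $\lfloor P^{2a}\rfloor$ steps, and *succeeds* if this event holds in all of them. It succeeds with probability at least $1-P^{-2a}$, and then its final total weight is at least $1/2$. In that case, choose a final particle $U'$ with probability proportional to its weight. Otherwise, abandon the epoch and let $U'$ be a fixed node at its final depth, reached in one call. The next epoch starts at $U'$.

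Measure $V$ from the start of the epoch. Given $\omega$, unbiased thinning bounds the expected final weight of a node $u$ by $e^{-V(u)+O(L)}$. Therefore
$$
\Pr[U'=u,\ \text{success}\mid\omega]\le e^{-V(u)+O(L)}.
$$
The success indicator has entropy at most $\log2$, so $H(U'\mid\omega)\ge\mathbb E[V(U');\text{success}]-O(L)$. Failure contributes $O(LP^{2a})\cdot P^{-2a}$ to $\mathbb E[V(U')]$. As $t=1$, the loss of an epoch is $O(L)$.

Each epoch uses an uninspected subtree and fresh randomness, so losses add by the chain rule for entropy. Shorten the last epoch as needed, and fill in the remaining $O(L)$ tokens with one call. Then $\Lambda=O(L+NP^{-2a})$ and $R\le(1+o(1))N/k$, which proves (b). The final statement follows because $P^{-a}+O(L/N)=o(L^{-2})$. ∎

## 4 Discussion

In this model, the number of tokens in a call and the rarity of the continuation being pursued draw on the same $\log P$ nats. Lemma 4 states this for arbitrary algorithms, and staggered beam search uses the budget in full. The resulting frontier does not depend on the details of the model: after rescaling by $\theta$, $\sigma$ and $h$, every admissible score distribution and drafter gives the same curve below the freezing temperature.

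Two design lessons follow within the model. First, the depth of speculation should be set per hypothesis, and hypotheses of unequal length should compete under a price per call. As $c\downarrow\pi^2$, this keeps 41% of the top speed, whereas a common fixed stride keeps none. Second, on the scale studied here, a better drafter cannot substitute for verifier capacity. It reduces $h$, but as long as it stays imperfect, the quality at which speed collapses is set by $P$ and the scores alone.

Ordinary sampling lies above the freezing temperature, which explains why this trade-off does not appear in analyses of standard speculative decoding.

## 5 Limitations

**I.i.d. Assumption.** Real token scores depend on context. We also require bounded, additive scores, so rewards that are revealed only at the end of a sequence are not covered.

**Simplified Timing Model.** Drafting is free and all calls take the same time. Charging for drafting preserves the lower bounds on time, but may change which algorithm is best.

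**Asymptotics.** The results are first-order statements as $\log P\to\infty$, with the drafter fixed. Convergence may be slow, especially for a nearly perfect drafter. We report no experiments.

**Boundary Cases and Exactness.** We do not determine the frontier at $\tau=\tau_*$, or the speed at exactly $c=\pi^2$. At positive temperature, our guarantee concerns per-token KL divergence, and the samplers are not lossless. Theorem 4 does not cover a common stride that is chosen adaptively.

## A Eigenvalue Problem

*Proof of Claim 1.* By Cauchy–Schwarz, every admissible $f$ satisfies $f(z)^2\le(1-z)A(f)$. A sequence with bounded $A$ has a subsequence that converges uniformly, and weakly in $H_0^1$. Along it, $A$ is lower semicontinuous, and $B$ converges by dominated convergence. Thus the minima defining $\mathcal E$ and $J$ are attained.

(i) If $f$ is a minimizer, so is $|f|$. Both solve the stated Euler–Lagrange equation and are smooth on $(0,1)$. A nonnegative solution with an interior zero vanishes identically, so every minimizer has a strict constant sign. The normalized difference of two distinct positive minimizers would be a minimizer that changes sign. This proves uniqueness.

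The equation gives $|f''(z)|=O((1-z)^{-1/2})$, so $f\in C^1[0,1]$. Uniqueness for linear differential equations gives $f'(0)\ne0$. Suppose $f'(1)=0$, and let $g(z)=\sup_{[z,1]}|f'|$. Then $|f(z)|\le(1-z)g(z)$, so $|f''|\le Cg$ and $g(z)\le C\int_z^1g$ for a constant $C$. Gronwall's inequality forces $f\equiv0$, a contradiction.

(ii) The function $\mathcal E$ is concave. Compactness and uniqueness show that $\mathcal E$ is continuous and that $f_\gamma$ is continuous in the uniform norm. Hence $B_\gamma$ is continuous, and so is $A_\gamma=\mathcal E(\gamma)-\gamma B_\gamma$. Since $B_\gamma$ is a continuous supergradient of $\mathcal E$, it is the derivative for $\gamma>0$.

If $\gamma>0$ and $A(f)\le A_\gamma$, minimality gives $B(f)\ge B_\gamma$. Thus $J(A_\gamma)=B_\gamma$. At $\gamma=0$, the minimizer is $f_0=\sqrt2\sin\pi z$, with $A_0=\pi^2$.

Concentrating $f$ near zero shows that $\inf B=1$, and this infimum is not attained. As $\gamma\to\infty$, we have $B_\gamma\le\mathcal E(\gamma)/\gamma\to1$. By compactness, $A_\gamma$ cannot stay bounded along any subsequence.

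(iii) The limit at infinity follows from $\inf B=1$. As $c\downarrow\pi^2$, nonnegative minimizers of (1) converge to $f_0$ by compactness. Finally,
$$
B(f_0)=\int_0^1\frac{2\sin^2\pi z}{1-z}\,dz=\int_0^{2\pi}\frac{1-\cos s}{s}\,ds.\qquad∎
$$
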